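\documentclass[english]{llncs}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{bussproofs}

\begin{document}
\title{A Short Refutation of the NiA Clause Set Schema}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle
\pagestyle{plain}

\begin{abstract}
The {\em Non-injectivity Assertion} (NiA) says that a function from the natural
numbers to $\{0,\ldots,n\}$ repeats a value. Cerna and Leitsch applied the schematic
CERES method to a proof of this statement, obtained a clause set $C(n)$, and
constructed a resolution refutation of it for every $n\geq 0$. We give a simpler
construction, using their resolution rule and contraction. It consists of two short
lemmas. The first derives, by ordinary induction on $k$, a clause saying that one of
any $k+1$ increasing points has a value of at least $k$. The second removes the points
one at a time. No permutations of the values and no auxiliary well ordering are
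needed. When derived clauses may be reused, the refutation has $O(n^3)$ resolution
steps, whereas the earlier one contains exponentially many different clauses.
\end{abstract}

\section{Introduction}\label{sec:intro}

Gentzen's cut elimination theorem~\cite{Gentzen} makes it possible to remove the
lemmas from a proof and inspect the explicit construction behind them. The CERES
method of Baaz and Leitsch~\cite{CERES} turns this into a problem about resolution:
the cuts give rise to an unsatisfiable {\em characteristic clause set}, and a
refutation of this set is the skeleton of a proof with only atomic cuts. Dunchev et
al.~\cite{DLRW} carried the method over to {\em proof schemata}, which represent
inductive arguments by recursively defined sequences of proofs. Here an infinite
sequence of clause sets has to be refuted. Their unsatisfiability is known in advance,
so the task is to exhibit the refutations, uniformly in the parameter.

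Cerna and Leitsch~\cite{CL15} carried out this task for the {\em Non-injectivity
Assertion} (NiA), a form of the infinitary pigeonhole principle. Their main
theorem~\cite[Thm.~2]{CL15} states that its characteristic clause set $C(n)$ derives
the empty clause for all $n\geq 0$. The proof, found by studying the output of the
prover SPASS, goes through five lemmas and three corollaries. It uses a recursively
defined $\max$ term, two families of clauses indexed by permutations of the values,
and an induction along a special ordering of pairs. Cerna~\cite{Cerna16} later
formalized a rearranged version of this refutation, extending the schematic language
by recursion over lists in order to accommodate all the orderings of the values. Other
work treats weaker forms of the pigeonhole principle~\cite{CL16,CLL21}. We know of no
simpler explicit refutation of $C(n)$ in the literature than those
of~\cite{CL15,Cerna16}.

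Those refutations dispose of the atoms about $\leq$ first, and so must carry nested
$\max$ terms through the combinatorial part of the argument. In this work we keep the
atoms about $\leq$ as hypotheses until the end. The combinatorial part then concerns
variables only, the values can be eliminated in the single order $0,1,\ldots,n$, and
the induction invariant is one clause per value. We use no lemma of~\cite{CL15}, and
appeal neither to the completeness of resolution nor to the pigeonhole principle.

The invariant has a propositional ancestor. Clauses stating that some pigeon of a
given set sits in some hole of a given set appear in the monotone resolution of Buss
and Pitassi~\cite{BP} and in the rectangular calculus of Razborov, Wigderson and
Yao~\cite{RWY}, and our induction step is the usual elimination of one hole from such
clauses. Deriving a clause once and reusing its symmetric copies is an idea of
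Krishnamurthy~\cite{Krish}; see also Urquhart~\cite{Urq}. The use of $\max$ to find a
point above finitely many others comes from~\cite{CL15}. What we add is the
observation that, once the order atoms are postponed, this argument can be run on
$C(n)$, with renaming of variables in place of a symmetry rule.

Sec.~\ref{sec:calculus} recalls the clause set and the calculus, and
Sec.~\ref{sec:math} explains the invariant informally. The whole proof is in
Sec.~\ref{sec:refutation}, and Sec.~\ref{sec:conclusion} concludes. The Appendix
writes out one instance and counts the inferences.

\section{The Clause Set Schema and the Resolution Rule}\label{sec:calculus}

A {\em clause} is a sequent $\Pi\vdash\Delta$ of atoms, whose variables are implicitly
universally quantified. Repeated atoms on either side are contracted without mention,
so we treat $\Pi$ and $\Delta$ as sets and write a comma for union.

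\begin{definition}[The clause set $C(n)$~\cite{CL15}]
For $n\geq 0$, the set $C(n)$ consists of the clauses
\[
\begin{array}{l@{\qquad}l}
(C1) & \vdash \alpha\leq\alpha\\
(C2) & \max(\alpha,\beta)\leq\gamma\vdash\alpha\leq\gamma\\
(C3) & \max(\alpha,\beta)\leq\gamma\vdash\beta\leq\gamma\\
(C4_k) & f(\beta)=\overline{k},\ f(\alpha)=\overline{k},\ s(\beta)\leq\alpha\vdash
         \qquad (0\leq k\leq n)\\
(C5) & \vdash f(\alpha)=\overline{0},\ldots,f(\alpha)=\overline{n}.
\end{array}
\]
\end{definition}
Here $\alpha,\beta,\gamma$ are variables and $\overline{k}$ is the numeral for $k$. No
other properties of $=$, $\leq$, $s$ or $\max$ are assumed.

\begin{definition}[Derivability]
The members of $C(n)$ are {\em derivable}. So is the conclusion of an inference
\begin{prooftree}
\AxiomC{$\Pi\vdash\Delta,P$}
\AxiomC{$\Pi',P\vdash\Delta'$}
\RightLabel{$res$}
\BinaryInfC{$\Pi,\Pi'\vdash\Delta,\Delta'$}
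\end{prooftree}
whose premises are substitution instances of derivable clauses, where $P\notin\Delta$
and $P\notin\Pi'$.
\end{definition}
This is the rule $res(\sigma,P)$ of~\cite[Def.~6]{CL15} followed by contraction: the
two clauses are renamed apart, and the unifier $\sigma$ consists of the two
instantiations. As in that definition, $\sigma$ is not required to be most general.
No substitution used below identifies two atoms of one premise, so the side conditions
on $P$ hold whether the instances are read as sets or as multisets.

\section{``Mathematical'' Proof of the Invariant}\label{sec:math}

This section serves only as motivation. Suppose that
$f:\mathbb{N}\rightarrow\{0,\ldots,n\}$ is injective. We claim that
\begin{center}
{\em among any points $x_0<\cdots<x_k$, one has a value of at least $k$.}
\end{center}
This is clear for $k=0$. Assume it for $k$, and take $x_0<\cdots<x_{k+1}$. Leaving out
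$x_0$, we find a point $x_j$ with $f(x_j)\geq k$. If $f(x_j)>k$ we are done. If
$f(x_j)=k$, we leave out $x_j$ instead and find another point with a value of at least
$k$. By injectivity this value exceeds $k$, which proves the claim.

For $k=n+1$ the claim says that there are no $n+2$ increasing points. But any
increasing sequence can be extended using $\max$ and $s$. Hence there are no $n+1$
increasing points either, and so on down to a single point, which is absurd. These two
paragraphs become Lem.~\ref{lem:values} and Lem.~\ref{lem:points}.

\section{Refutation of the Clause Set Schema}\label{sec:refutation}

Fix $n\geq 0$ and distinct variables $x_0,\ldots,x_{n+1}$.

\begin{definition}
For $0\leq k\leq n+1$, let
\begin{align*}
\Gamma_k &= \{\, s(x_i)\leq x_j \mid 0\leq i<j\leq k \,\},\\
\Delta_k &= \{\, f(x_i)=\overline{c} \mid 0\leq i\leq k,\ k\leq c\leq n \,\}.
\end{align*}
\end{definition}
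Note that $\Gamma_0$ and $\Delta_{n+1}$ are empty.

\begin{lemma}\label{lem:values}
For $0\leq k\leq n+1$, the clause $\Gamma_k\vdash\Delta_k$ is derivable.
\end{lemma}
\begin{proof}
For $k=0$ it is $(C5)$, up to the name of the variable. Assume the lemma for some
$k\leq n$. Let $i$ and $j$ range over $0,\ldots,k+1$, and write $P_i$ for
$f(x_i)=\overline{k}$. Let $\Gamma^{j}$ and $\Delta^{j}$ be $\Gamma_{k+1}$ and
$\Delta_{k+1}$ with the atoms containing $x_j$ deleted. Renaming $x_i$ to $x_{i+1}$ for
all $j\leq i\leq k$ turns $\Gamma_k\vdash\Delta_k$ into
\begin{equation}
\Gamma^{j}\vdash\Delta^{j},\ \{P_i\mid i\neq j\}. \tag{$A_j$}
\end{equation}
Resolve away each $P_i$ in $(A_j)$, using the instance
\[
P_i,\,P_j,\,s(x_i)\leq x_j\vdash\quad\text{if } i<j,
\qquad\quad
P_j,\,P_i,\,s(x_j)\leq x_i\vdash\quad\text{if } j<i
\]
of $(C4_k)$. This adds to the antecedent $P_j$ and exactly those atoms of
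$\Gamma_{k+1}$ which contain $x_j$. We obtain
\begin{equation}
\Gamma_{k+1},\,P_j\vdash\Delta^{j}. \tag{$B_j$}
\end{equation}
Now resolve away $P_1,\ldots,P_{k+1}$ in $(A_0)$, using $(B_1),\ldots,(B_{k+1})$. The
result is $\Gamma_{k+1}\vdash\Delta^{0},\ldots,\Delta^{k+1}$. Its succedent is
$\Delta_{k+1}$, because no atom of $\Delta_{k+1}$ contains both $x_0$ and $x_1$. \qed
\end{proof}

\begin{lemma}\label{lem:points}
For $1\leq k\leq n+1$, if $\Gamma_k\vdash$ is derivable, then so is
$\Gamma_{k-1}\vdash$.
\end{lemma}
\begin{proof}
The set $\Gamma_k$ consists of $\Gamma_{k-1}$ and the $k$ atoms $s(x_i)\leq x_k$ with
$i<k$. Two antecedent atoms $t\leq x_k$ and $u\leq x_k$ can be replaced by the single
atom $M\equiv\max(t,u)\leq x_k$, using instances of $(C2)$ and $(C3)$:
\begin{prooftree}
\AxiomC{$M\vdash u\leq x_k$}
\AxiomC{$M\vdash t\leq x_k$}
\AxiomC{$\Pi,\ t\leq x_k,\ u\leq x_k\vdash$}
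\RightLabel{$res$}
\BinaryInfC{$\Pi,\ M,\ u\leq x_k\vdash$}
\RightLabel{$res$}
\BinaryInfC{$\Pi,\ M\vdash$}
\end{prooftree}
After $k-1$ such replacements we have $\Gamma_{k-1},\ t\leq x_k\vdash$ for a term $t$,
where $x_k$ occurs neither in $t$ nor in $\Gamma_{k-1}$. Substitute $t$ for $x_k$ and
resolve with the instance $\vdash t\leq t$ of $(C1)$. \qed
\end{proof}

\begin{theorem}\label{thm:main}
For every $n\geq 0$, the empty clause $\vdash$ is derivable from $C(n)$.
\end{theorem}
\begin{proof}
Lem.~\ref{lem:values} with $k=n+1$ gives $\Gamma_{n+1}\vdash$. Applying
Lem.~\ref{lem:points} for $k=n+1,\ldots,1$ gives $\Gamma_0\vdash$, the empty clause.
\qed
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The refutation separates $C(n)$ into two parts. The clauses $(C4_k)$ and $(C5)$ exclude
an increasing sequence of $n+2$ points, and the clauses $(C1)$--$(C3)$ supply one. The
enumeration of all orderings of the values in~\cite{CL15,Cerna16} is therefore not
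forced by the clause set. Like the refutation in~\cite{CL15}, ours is specified on the
meta-level. We make no claim that it can be written as a resolution proof schema in the
restricted language of~\cite{DLRW}.

\begin{thebibliography}{99}

\bibitem{CERES}
M.~Baaz and A.~Leitsch.
Cut-elimination and redundancy-elimination by resolution.
{\em Journal of Symbolic Computation}, 29:149--176, 2000.

\bibitem{BP}
S.~R. Buss and T.~Pitassi.
Resolution and the weak pigeonhole principle.
In {\em Computer Science Logic (CSL'97)}, LNCS 1414, pages 149--156. Springer, 1998.

\bibitem{Cerna16}
D.~M. Cerna.
A generalized resolution proof schema and the pigeonhole principle.
arXiv:1608.07792, 2016.

\bibitem{CL15}
D.~Cerna and A.~Leitsch.
Analysis of clause set schema aided by automated theorem proving: A case study
[extended paper]. arXiv:1503.08551, 2015.

\bibitem{CL16}
D.~Cerna and A.~Leitsch.
Schematic cut elimination and the ordered pigeonhole principle [extended version].
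arXiv:1601.06548, 2016.

\bibitem{CLL21}
D.~M. Cerna, A.~Leitsch, and A.~Lolic.
Schematic refutations of formula schemata.
{\em Journal of Automated Reasoning}, 65:599--645, 2021.

\bibitem{DLRW}
C.~Dunchev, A.~Leitsch, M.~Rukhaia, and D.~Weller.
Cut-elimination and proof schemata.
In {\em Logic, Language, and Computation (TbiLLC 2013)}, LNCS 8984. Springer, 2015.

\bibitem{Gentzen}
G.~Gentzen.
Untersuchungen \"uber das logische Schlie{\ss}en I.
{\em Mathematische Zeitschrift}, 39:176--210, 1935.

\bibitem{Krish}
B.~Krishnamurthy.
Short proofs for tricky formulas.
{\em Acta Informatica}, 22:253--275, 1985.

\bibitem{RWY}
A.~Razborov, A.~Wigderson, and A.~Yao.
Read-once branching programs, rectangular proofs of the pigeonhole principle and the
transversal calculus.
In {\em Proceedings of the 29th ACM Symposium on Theory of Computing}, 1997.

\bibitem{Urq}
A.~Urquhart.
The symmetry rule in propositional logic.
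{\em Discrete Applied Mathematics}, 96--97:177--193, 1999.

\end{thebibliography}

\section{Appendix}

\subsection{The Refutation of $C(1)$}

We write $x,y,z$ for $x_0,x_1,x_2$, so that
$\Gamma_2=\{s(x)\leq y,\ s(x)\leq z,\ s(y)\leq z\}$. Lines 1--8 follow
Lem.~\ref{lem:values} and lines 9--12 follow Lem.~\ref{lem:points}. The last column
names the premises and the substitutions applied to earlier lines.
\[
\begin{array}{r@{\quad}l@{\quad}l}
1 & s(x)\leq y,\ f(y)=\overline{0}\vdash f(x)=\overline{1}
  & C5,\ C4_0\\
2 & s(x)\leq y\vdash f(x)=\overline{1},\ f(y)=\overline{1}
  & C5,\ 1\\
3 & s(x)\leq y,\ s(x)\leq z,\ f(y)=\overline{1}\vdash f(z)=\overline{1}
  & 2\{y\leftarrow z\},\ C4_1\\
4 & \Gamma_2,\ f(y)=\overline{1}\vdash
  & 3,\ C4_1\\
5 & s(x)\leq y,\ s(x)\leq z,\ f(z)=\overline{1}\vdash f(y)=\overline{1}
  & 2,\ C4_1\\
6 & \Gamma_2,\ f(z)=\overline{1}\vdash
  & 5,\ C4_1\\
7 & \Gamma_2\vdash f(z)=\overline{1}
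  & 2\{x\leftarrow y,\,y\leftarrow z\},\ 4\\
8 & \Gamma_2\vdash
  & 7,\ 6\\
9 & s(x)\leq y,\ \max(s(x),s(y))\leq z,\ s(y)\leq z\vdash
  & C2,\ 8\\
10 & s(x)\leq y,\ \max(s(x),s(y))\leq z\vdash
  & C3,\ 9\\
11 & s(x)\leq y\vdash
  & C1,\ 10\{z\leftarrow\max(s(x),s(y))\}\\
12 & \vdash
  & C1,\ 11\{y\leftarrow s(x)\}
\end{array}
\]

\subsection{Length of the Refutation}

\begin{theorem}
Written as a sequence of clauses in which earlier clauses may be reused, the refutation
of Thm.~\ref{thm:main} has
\[
\frac{(n+1)(n+2)(n+3)}{3}+(n+1)^2
\]
resolution steps.
\end{theorem}
\begin{proof}
The passage from $k$ to $k+1$ in Lem.~\ref{lem:values} takes $k+1$ steps for each of
$(B_1),\ldots,(B_{k+1})$ and $k+1$ further steps, hence $(k+1)(k+2)$ in all. Summing
over $0\leq k\leq n$ gives the first term. Lem.~\ref{lem:points} takes $2(k-1)+1$
steps, and summing over $1\leq k\leq n+1$ gives the second. \qed
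\end{proof}

For comparison, the refutation of~\cite{CL15} passes through clauses, denoted there by
$c'_b(k,k)$, which up to renaming have the form
$\{f(x_c)=\overline{c}\mid c\in S\}\vdash$ with $S\subseteq\{0,\ldots,n\}$. It uses the
clause of every singleton, and it derives the clause of $S$ from those of all
one-element extensions of $S$. It therefore contains at least $2^{n+1}-1$ clauses, no
two of which are renamings of each other.

The saving in length depends on reuse. The passage from $k$ to $k+1$ uses $k+2$ copies
of $\Gamma_k\vdash\Delta_k$, so our refutation, unfolded into a tree, uses $(C5)$
exactly $(n+2)!$ times. This does not improve on the tree count of~\cite{CL15}, which
is also factorial.

\end{document}
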